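# On the Exact Convexification of Conic Sets with a Fixed Number of Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Chen and Wei reduced the convexification of a mixed-integer quadratic constraint to the concave envelope of the square root of a quadratic, and approximated that envelope with bounded error. We ask whether the error can be removed without enumerating the integer points. We show that it can when the constraint is convex and a fixed number of integer variables range over a polytope on which it is feasible. The convex hull then has an exact second-order cone formulation with rational coefficients, computable in time polynomial in the binary encoding length. The same holds for the joint hull of arbitrarily many such constraints that share only the integer variables, and for epigraphs of convex quadratics over the integer points of a polytope.

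## 1 Introduction

This paper studies the mixed-integer second-order conic (SOC) set

$$
\mathcal Z:=\left\{(x,y^1,\dots,y^r):\ x\in\mathcal X,\ \ \|A_ix+B_iy^i+e^i\|_2\le f_i(x),\ \ i=1,\dots,r\right\}. \tag{1}
$$

Here $\mathcal X=P\cap\mathbb Z^n\neq\emptyset$ for a polytope $P$, the vectors $y^i$ are continuous, and $f_i=\sqrt{q_i}$ for concave polynomials $q_i$ of degree at most two. All data are rational. Such sets arise from convex quadratic constraints by completing the square in the continuous variables.

For $r=1$, Du, Chen and Wei [10] showed that $\operatorname{conv}(\mathcal Z)$ is obtained by replacing $\mathcal X$ with its convex hull and $f$ with its concave envelope $\hat f$ over $\mathcal X$. Since little is known about envelopes of square roots, they proposed the relaxation $\mathcal R(\mathcal Z)$ that uses $\sqrt{\hat q}$ in place of $\hat f$, and bounded the gap between the two.

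We ask whether a small formulation can close this gap completely. A disjunction over the points of $\mathcal X$ is exact [4, 7], but $|\mathcal X|$ can be exponential in the encoding length even for $n=1$. So can the number of linear pieces of $\hat f$.

Three lines of earlier work bear on the question.

The first gives exact hulls of conic sets with submodular structure [2, 17] or under a single split disjunction [20], and valid quadratic cuts for general integer variables [21].

The second concerns a fixed number of integer variables. Optimization is then polynomial for linear [19], convex quadratic [9] and bounded nonconvex quadratic [1] integer programs; see also [16]. Fast algorithms need not come with small formulations, as the matching polytope shows for linear ones [22]. Small descriptions are known for integer and mixed-integer hulls of polyhedra in fixed dimension [8, 12, 13], but they rely on the hull having few vertices.

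The third uses reflections to compress polygons with many vertices [5, 14]. The result closest to ours is that of Bogomolov, Fiorini, Maksimenko and Pashkovich [6]. They describe $\operatorname{conv}\{(t,t^2):t=1,\dots,N\}$ with $O(\log N)$ inequalities, and extend this to univariate polynomials of fixed degree. This yields $\hat q$ for a separable quadratic on a box. We know of no corresponding result for general convex quadratics in two or more variables.

In Section 2, we prove that for fixed $n$ an exact SOC formulation of $\operatorname{conv}(\mathcal Z)$ can be computed in polynomial time. The number of constraints, the number of continuous variables and the conditioning of the quadratics are unrestricted. Section 3 draws the consequences for quadratically constrained programs.

The proof rests on the following observation. For a random integer point with mean $x$, the expected value of $f_i$ falls short of $f_i(x)$ by an amount that is locally comparable to a variance. Confining the point to one residue class modulo $k$ multiplies the least possible variance by a factor of order at least $k$. For large $k$, a relaxation of the class that detects only a fixed fraction of this variance therefore lies *inside* the hull of the whole set. The convex hull of the union of these relaxations is exact.

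**Notations.** We write $\langle t\rangle$ for the distance from $t\in\mathbb R$ to $\mathbb Z$, and identify quadratic forms with symmetric matrices. All random variables have finite support. An *SOC formulation* of a set is a system of linear and SOC constraints with rational coefficients, possibly in additional variables, whose solutions project onto the set. A rational positive semidefinite form can be written in polynomial time as a sum of squares of rational linear forms. We may therefore use convex quadratic constraints, as well as $2\times2$ semidefinite constraints. "Polynomial" refers to the binary encoding length, with $n$ fixed.

## 2 Ideal Formulation for $\mathcal Z$

We use the two assumptions of [10], in the following form. Both are discussed in Section 3.

**Assumption 1.** Each $q_i$ is nonnegative on $\mathcal X$.

**Assumption 2.** For each $i$, the column space of $B_i$ contains $e^i$ and the columns of $A_i$.

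Define the polytope

$$
\mathcal H:=\operatorname{conv}\left\{(x,\eta)\in\mathcal X\times\mathbb R^r:\ 0\le\eta_i\le f_i(x)\ \text{ for all } i\right\}.
$$

For $r=1$, this is the region between $0$ and $\hat f$.

**Theorem 1.** *Fix $n$, and let Assumptions 1 and 2 hold. An SOC formulation of $\mathcal H$ can be computed in polynomial time. The same is true of $\operatorname{conv}(\mathcal Z)$, since*

$$
\operatorname{conv}(\mathcal Z)=\left\{(x,y):\ \exists\,\eta \text{ with } (x,\eta)\in\mathcal H,\ \ \|A_ix+B_iy^i+e^i\|_2\le\eta_i\ \text{ for all } i\right\}. \tag{2}
$$

For $r=1$, identity (2) is a case of [10, Theorem 1]. The new content is the formulation of $\mathcal H$.

We use three standard facts.

* **(F1)** In fixed dimension, an inequality description of the integer hull of a rational polytope can be computed in polynomial time [8, 12].
* **(F2)** In fixed dimension, integer linear programs and shortest lattice vector problems with rational Gram matrix can be solved in polynomial time [15, 19].
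* **(F3)** A polyhedron in $\mathbb R^m$ generated by points and rays of encoding length at most $\psi$ is described by inequalities of encoding length at most $4m^2\psi$ [23, Theorem 10.2].

We also need three lemmas, which are proved in Appendix A. The first bounds the variance of a quantity that stays close to an integer variable. It adapts the reflections of [6, 14] so that they tolerate a perturbation.

**Lemma 1.** *For each integer $N\ge2$, there is a set $\Gamma_N\subseteq\mathbb R^3$, with an explicit SOC formulation of $O(\log N)$ variables and constraints, such that:*

*(a) $(s,a,a^2)\in\Gamma_N$ whenever $s\in\mathbb Z$, $|s|\le N$ and $|a-s|\le 1/4$;*

*(b) every $(s,a,\alpha)\in\Gamma_N$ satisfies $\alpha-a^2\ge\langle s\rangle/8$.*

The second finds integer linear forms that govern the cost of rounding a point to the lattice. The form $Q$ measures the cost, and $G$ limits how far the point may move.

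**Lemma 2.** *There is an integer $\kappa=2^{O(n^2)}$ with the following property. Given rational forms $Q\succeq0$ and $G\succ0$ on $\mathbb R^d$, $1\le d\le n$, one can compute in polynomial time vectors $s^1,\dots,s^d\in\mathbb Z^d$ and weights $w_1,\dots,w_d\in\mathbb Q_+\cup\{\infty\}$ such that:*

*(a) if $w_j>0$, then $(s^j)^\top(Q/w_j+G)^{-1}s^j\le\kappa^2$;*

*(b) if $v\in\mathbb R^d$ satisfies $s^j\cdot v\in\mathbb Z$ whenever $w_j=\infty$, then there is a random $\xi\in\mathbb Z^d$ with $\mathbb E\xi=v$, with $G(\xi-v)\le1/4$ always, and with*

$$
\mathbb E\,Q(\xi-v)\le\kappa\sum_{j:\,w_j<\infty}w_j\langle s^j\cdot v\rangle .
$$

The third handles the square root.

**Lemma 3.** *There is a set $\mathcal M\subseteq\mathbb R^3$ with an SOC formulation such that $(t,t^2,t^4)\in\mathcal M$ for $0\le t\le2$, and every $(m_1,m_2,m_4)\in\mathcal M$ satisfies $m_4-m_2^2\le16\,(m_2-m_1^2)$.*

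The main step is the next proposition. It gives a relaxation of the points of $k\mathbb Z^d$ that charges $K$ times the variance of some distribution on $\mathbb Z^d$, for all the given forms at once.

**Proposition 1.** *Let $1\le d\le n$, and let $c_1,\dots,c_p$ be rational linear forms on $\mathbb R^d$ whose only common zero is $0$. Put*

$$
V:=\{v\in\mathbb R^d:-\tfrac12\le c_l(v)\le1\ \ \forall l\},\qquad Y:=\{\xi\in\mathbb Z^d:-1\le c_l(\xi)\le\tfrac32\ \ \forall l\}.
$$

*Let $Q_1,\dots,Q_R\succeq0$ be rational forms, and let $K,k$ be positive integers with $k\ge16n^3\kappa^3RK$. One can compute in polynomial time an SOC formulation of a set $\mathcal K\subseteq V\times\mathbb R^R$ such that:*

*(a) $(v,Q_1(v),\dots,Q_R(v))\in\mathcal K$ for all $v\in V\cap k\mathbb Z^d$;*

*(b) for every $(v,\tau)\in\mathcal K$, there is a random $\xi\in Y$ with $\mathbb E\xi=v$ and*

$$
K\,\mathbb E\,Q_i(\xi-v)\le\tau_i-Q_i(v),\qquad i=1,\dots,R.
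$$

*Proof.* **Preparation.** Choose $d$ of the forms $c_l$ with largest absolute determinant, and let $G$ be $d$ times the sum of their squares. By Cramer's rule, every $c_l$ is a combination of the chosen forms with coefficients in $[-1,1]$. Hence

$$
c_l(v)^2\le G(v)\ \text{ on }\mathbb R^d,\qquad G(v)\le d^2\ \text{ on }V. \tag{3}
$$

Consider the polyhedron

$$
E:=\operatorname{conv}\{(\xi,Q_1(\xi),\dots,Q_R(\xi)):\xi\in Y\}+\left(\{0\}\times\mathbb R^R_+\right).
$$

By (F3), we can compute a polynomially bounded integer $\varphi$ such that $E$ is described by inequalities

$$
\nu\cdot\tau\ge\ell(v),\qquad \ell\text{ affine},\quad \nu\in\{0,1,\dots,2^\varphi\}^R. \tag{4}
$$

These inequalities are used only in the analysis. Let $\mathcal N$ consist of the vectors in $\{0,1,2,4,\dots,2^\varphi\}^R$ with at most $d$ nonzero entries. This set has polynomial size and contains $0$. Write $Q_\nu:=\sum_i\nu_iQ_i$.

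**Construction.** For each $\nu\in\mathcal N$, apply Lemma 2 to $Q_\nu$ and $G$. We suppress the dependence of $s^j$ and $w_j$ on $\nu$. When $0<w_j<\infty$, put

$$
h^j:=(Q_\nu/w_j+G)^{-1}s^j,\qquad a^j:=Q_\nu h^j/w_j .
$$

Then $s^j-a^j=Gh^j$, and Lemma 2(a) says that $Q_\nu(h^j)/w_j+G(h^j)\le\kappa^2$. By the Cauchy–Schwarz inequality, for all $v$,

$$
w_j(a^j\cdot v)^2\le\kappa^2Q_\nu(v),\qquad (s^j\cdot v-a^j\cdot v)^2\le\kappa^2G(v). \tag{5}
$$

Let $N\ge2$ be an integer of polynomial encoding length that bounds every $|s^j\cdot v|$ on $V$. Define $\mathcal K$ by $v\in V$, by $\tau_i\ge Q_i(v)$ for all $i$, and by the following constraints for each $\nu\in\mathcal N$ and each $j$:

$$
s^j\cdot v=0\qquad\text{if }w_j=\infty, \tag{6}
$$

$$
\left(\frac{s^j\cdot v}{k},\frac{a^j\cdot v}{k},\frac{\alpha_j}{k^2}\right)\in\Gamma_N,\qquad
Q_\nu(v)+\frac{w_j}{\kappa^2}\left(\alpha_j-(a^j\cdot v)^2\right)\le\nu\cdot\tau
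\qquad\text{if }0<w_j<\infty. \tag{7}
$$

Each pair $(\nu,j)$ has its own variable $\alpha_j$. The quadratic constraint in (7) is convex by the first inequality in (5).

**Proof of (a).** Let $v\in V\cap k\mathbb Z^d$, and set $\tau_i=Q_i(v)$ and $\alpha_j=(a^j\cdot v)^2$. Each $s^j\cdot v$ is a multiple of $k$.

If $w_j=\infty$, Lemma 2(a) and (3) give $|s^j\cdot v|\le\kappa d<k$, so (6) holds. If $0<w_j<\infty$, then (3) and (5) give $|s^j\cdot v-a^j\cdot v|\le\kappa d\le k/4$. The first part of (7) follows from Lemma 1(a), and the second holds with equality.

**Proof of (b).** Let $(v,\tau)\in\mathcal K$, and put $\Delta_\nu:=\sum_i\nu_i(\tau_i-Q_i(v))$. This is nondecreasing in $\nu$. For $\nu\in\mathcal N$ and $0<w_j<\infty$, Lemma 1(b) gives

$$
\alpha_j-(a^j\cdot v)^2\ge\frac{k^2}{8}\left\langle\frac{s^j\cdot v}{k}\right\rangle\ge\frac k8\langle s^j\cdot v\rangle .
$$

Thus $w_j\langle s^j\cdot v\rangle\le8\kappa^2\Delta_\nu/k$ by (7). By (6), Lemma 2(b) applies. It yields a random integer point $\xi^\nu$ with mean $v$ and

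$$
\mathbb E\,Q_\nu(\xi^\nu-v)\le 8d\kappa^3\Delta_\nu/k. \tag{8}
$$

By (3), $|c_l(\xi^\nu-v)|\le1/2$ for all $l$, so $\xi^\nu\in Y$.

Now take any inequality (4), whose vector $\nu$ need not lie in $\mathcal N$. Write each $\nu_iQ_i$ as a sum of $d$ squares of real linear forms. Among these $Rd$ forms, choose a basis of their span of largest volume. Let $I$ be the set of indices $i$ that contribute to this basis, so $|I|\le d$. As in (3), the square of each of the $Rd$ forms is at most $d\sum_{i\in I}\nu_iQ_i$.

Obtain $\nu'$ by rounding $\nu_i$ down to a power of two for $i\in I$, and setting the other entries to zero. Then $\nu'\in\mathcal N$, $\nu'\le\nu$ and $Q_\nu\preceq2Rd^2Q_{\nu'}$. Validity of (4) on $E$, together with (8), gives

$$
\ell(v)\le\mathbb E\,Q_\nu(\xi^{\nu'})=Q_\nu(v)+\mathbb E\,Q_\nu(\xi^{\nu'}-v)\le Q_\nu(v)+\frac{16Rd^3\kappa^3}{k}\Delta_{\nu'}\le Q_\nu(v)+\frac{\Delta_\nu}{K}.
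$$

The right side equals $\nu\cdot\bar\tau$, where $\bar\tau_i:=Q_i(v)+(\tau_i-Q_i(v))/K$. Hence $(v,\bar\tau)$ satisfies all of (4), and lies in $E$. By the definition of $E$, some random $\xi\in Y$ has mean $v$ and satisfies $\mathbb E\,Q_i(\xi)\le\bar\tau_i$ for all $i$. This is (b). ∎

*Proof of Theorem 1.* By (F1), we may assume that $P=\operatorname{conv}(\mathcal X)$. By concavity, each $q_i$ is then nonnegative on $P$. Write $P=\{x:\sigma_l(x)\ge0\ \forall l\}$, where the affine functions $\sigma_l$ have integer coefficients. Set $R=2r$, $K=110$ and $k=16n^3\kappa^3RK$.

**Step 1: classes.** Put two points of $\mathcal X$ in the same class if they are congruent modulo $k$ and, for every $l$, their values of $\sigma_l$ have the same number of binary digits. Here $0$ has no digits. Grouping points by the sizes of their slacks follows [8, 11].

The digit counts are constant on each face of an arrangement of polynomially many hyperplanes $\sigma_l(x)=2^t$. In fixed dimension, such an arrangement has polynomially many faces. There are $k^n$ residues, so the number of classes is polynomial. We find a representative of each class by fixing the residue and then one digit count at a time, discarding empty cases with (F2).

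Fix a class $C$ with representative $x^0$. We will construct an SOC formulation of a set $\mathcal H_C$ such that

$$
\{(x,\eta):x\in C,\ 0\le\eta_i\le f_i(x)\ \forall i\}\ \subseteq\ \mathcal H_C\ \subseteq\ \mathcal H. \tag{9}
$$

**Step 2: local coordinates.** Compute a matrix $D\in\mathbb Z^{n\times d}$ whose columns form a basis of the lattice

$$
\{z\in\mathbb Z^n:\ \sigma_l(x^0+z)=0\ \text{ whenever }\sigma_l(x^0)=0\}.
$$

If $d=0$, then $C=\{x^0\}$, and we use the constraints $x=x^0$, $\eta\ge0$ and $\eta_i^2\le q_i(x^0)$.

Otherwise, for each $l$ with $\sigma_l(x^0)>0$, define the linear form

$$
c_l(v):=\sigma_l(x^0+Dv)/\sigma_l(x^0)-1.
$$

Then $x^0+Dv\in P$ if and only if $c_l(v)\ge-1$ for all these $l$. Since $P$ is bounded, the forms $c_l$ have no common zero other than $0$. Let $V$ and $Y$ be as in Proposition 1, and let $M:=\{v:|c_l(v)|\le1\ \forall l\}\supseteq V$. By construction,

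$$
C\subseteq x^0+D(V\cap k\mathbb Z^d),\qquad x^0+DY\subseteq\mathcal X.
$$

Suppose that $q_i(x^0)=0$. For $v\in M$, the two values $q_i(x^0\pm Dv)$ are nonnegative, and their sum is nonpositive by concavity. Thus $q_i$ vanishes on $C$. For such $i$, we impose $\eta_i=0$ and set $u_i=0$ and $S_i=0$.

For every other $i$, write

$$
\frac{q_i(x^0+Dv)}{q_i(x^0)}=1+2u_i(v)-S_i(v),
$$

with $u_i$ linear and $S_i\succeq0$. Let $g_i(v)$ be the square root of this expression when $x^0+Dv\in P$. Nonnegativity at $\pm v$, and concavity between $0$ and $2v$, give respectively

$$
S_i(v)+2|u_i(v)|\le1\ \text{ on }M,\qquad g_i(v)^2\ge\tfrac12\ \text{ on }V. \tag{10}
$$

**Step 3: the set $\mathcal H_C$.** Apply Proposition 1 to the forms $S_1,\dots,S_r,u_1^2,\dots,u_r^2$, and call the corresponding variables $\tau_1,\dots,\tau_r,\theta_1,\dots,\theta_r$. Impose

$$
x=x^0+Dv,\qquad(v,\tau,\theta)\in\mathcal K,\qquad\eta\ge0.
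$$

For each $i$ with $q_i(x^0)>0$, add a variable $\rho_i$ and the constraints

$$
\frac{\eta_i^2}{q_i(x^0)}\le1+2u_i(v)-\tau_i, \tag{11}
$$

$$
\sqrt{\frac{\eta_i^2}{q_i(x^0)}+S_i(v)}\le\rho_i,\qquad
\big(\rho_i,\ 1+2u_i(v),\ 1+4u_i(v)+4\theta_i\big)\in\mathcal M. \tag{12}
$$

Let $\mathcal H_C$ be the projection onto $(x,\eta)$. Constraint (11) plays the role of the relaxation in [10], while (12) accounts for the curvature of the square root.

For the first inclusion in (9), take $\tau_i=S_i(v)$, $\theta_i=u_i(v)^2$ and $\rho_i=\sqrt{1+2u_i(v)}$. By (10), $\rho_i\in[0,2]$. All constraints then hold by Proposition 1(a) and Lemma 3.

**Step 4: $\mathcal H_C\subseteq\mathcal H$.** Take any solution of the system. Let $\xi\in Y$ be given by Proposition 1(b), and put $\delta:=\xi-v$. Fix $i$ with $q_i(x^0)>0$, drop this index, and set

$$
\Delta:=g(v)^2-\eta^2/q(x^0).
$$

Constraint (11) gives $\tau-S(v)\le\Delta$. Constraint (12) and Lemma 3 give

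$$
4\big(\theta-u(v)^2\big)\le16\big(1+2u(v)-\rho^2\big)\le16\Delta.
$$

Therefore

$$
\mathbb E\big[S(\delta)+u(\delta)^2\big]\le5\Delta/K=\Delta/22. \tag{13}
$$

Next, $g(\xi)^2-g(v)^2=2u(\delta)-\delta^\top S(\xi+v)$. Since $\xi+v\in\frac52M$, the last term is at most $\frac52\sqrt{S(\delta)}$ in absolute value, by (10) and Cauchy–Schwarz. Using $g(\xi)\ge0$ and $g(v)^2\ge\frac12$, we obtain

$$
\big(g(\xi)-g(v)\big)^2\le2\big(g(\xi)^2-g(v)^2\big)^2\le21\big(S(\delta)+u(\delta)^2\big).
$$

Also, $\mathbb E\,g(\xi)^2=g(v)^2-\mathbb E\,S(\delta)$. Together with (13), this yields

$$
g(v)^2-\big(\mathbb E\,g(\xi)\big)^2=\mathbb E\,S(\delta)+\operatorname{Var}g(\xi)\le22\,\mathbb E\big[S(\delta)+u(\delta)^2\big]\le\Delta .
$$

By the definition of $\Delta$, this says that $\eta_i\le\mathbb E\,f_i(x^0+D\xi)$. The same inequality is trivial for the indices with $\eta_i=0$.

The random point $x^0+D\xi$ lies in $\mathcal X$, has mean $x$, and is the same for all $i$. Since $\mathcal H$ is closed under decreasing any $\eta_i$ towards zero, $(x,\eta)\in\mathcal H$.

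**Step 5: the union.** By (9), $\mathcal H=\operatorname{conv}\bigcup_C\mathcal H_C$. We apply the disjunctive construction of [4, 7]. Introduce multipliers $\lambda_C\ge0$ with sum one, and multiply all constant terms in the SOC formulation of $\mathcal H_C$ by $\lambda_C$. Let $(x,\eta)$ be the sum of the resulting copies $(x^C,\eta^C)$.

If $\lambda_C>0$, the copy ranges over $\lambda_C\mathcal H_C$. If $\lambda_C=0$, the copy is a recession direction of the nonempty set $\mathcal H_C\subseteq\mathcal H$, and so is zero. The system therefore describes $\mathcal H$ exactly.

**Step 6: identity (2).** The right side of (2) is convex and contains $\mathcal Z$. Conversely, let $(x,y)$ belong to it, and put $z^i:=A_ix+B_iy^i+e^i$. There is a random $\zeta\in\mathcal X$ with mean $x$ and $\|z^i\|_2\le\mathbb Ef_i(\zeta)$ for all $i$.

Let $t_i:=f_i(\zeta)/\mathbb Ef_i(\zeta)$, with $t_i:=1$ if the denominator vanishes. With $B_i^+$ denoting the pseudoinverse, put

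$$
\tilde y^i:=y^i+B_i^+\big((t_i-1)z^i-A_i(\zeta-x)\big).
$$

Assumption 2 gives $A_i\zeta+B_i\tilde y^i+e^i=t_iz^i$, whose norm is at most $f_i(\zeta)$. Thus $(\zeta,\tilde y)$ lies in $\mathcal Z$ and has mean $(x,y)$. ∎

Without the square root, the same construction convexifies the quadratics themselves.

**Corollary 1.** *Fix $n$, and let $p_1,\dots,p_r$ be rational convex quadratics. An SOC formulation of*

$$
\mathcal E:=\operatorname{conv}\{(x,t)\in\mathcal X\times\mathbb R^r:\ t_i\ge p_i(x)\ \text{ for all } i\}
$$

*can be computed in polynomial time.*

*Proof.* Use the classes and coordinates above; the case $d=0$ is trivial. Write $p_i(x^0+Dv)=\ell_i(v)+Q_i(v)$ with $\ell_i$ affine, and apply Proposition 1 to $Q_1,\dots,Q_r$. Consider the constraints $x=x^0+Dv$, $(v,\tau)\in\mathcal K$ and $t_i\ge\ell_i(v)+\tau_i$.

By part (a), they admit every $(x,t)$ with $x\in C$ and $t_i\ge p_i(x)$ for all $i$. By part (b), they define a subset of $\mathcal E$. In Step 5, a copy with $\lambda_C=0$ contributes only a recession direction of the polyhedron $\mathcal E$. Hence the disjunctive formulation is again exact. ∎

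The following examples show what Theorem 1 adds to the relaxation of [10] and to the hulls of single constraints, and why $n$ must be fixed.

**Example 1.** Let $\mathcal Z=\{(x,y)\in\{0,\dots,N\}\times\mathbb R:|y|\le\sqrt x\}$. Here $\hat q=q$, so $\mathcal R(\mathcal Z)$ is just the continuous relaxation. At $x=1/4$ it allows $y=1/2$, whereas $\hat f(1/4)=1/4$. The hull is a polygon with $2N+1$ vertices, most of them irrational when $N$ is large. Theorem 1 describes it by a rational system of size polynomial in $\log N$. ∎

**Example 2.** Let $\mathcal X=\{0,1\}^2$, $q_1=1-(x_1-x_2)^2$ and $q_2=1-(x_1+x_2-1)^2$. Both $\hat f_1$ and $\hat f_2$ equal $1$ at $(\frac12,\frac12)$, but $\eta_1+\eta_2\le1$ holds on $\mathcal H$. So the joint hull can be strictly smaller than the intersection of the individual hulls. ∎

**Example 3.** Take binary variables $x_1,\dots,x_L$. For each pair $a<b$, take four further binary variables and consider the equations

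$$
z_{ab}+z'_{ab}=x_a,\qquad z_{ab}+z''_{ab}=x_b,\qquad z_{ab}+z'_{ab}+z''_{ab}+z'''_{ab}=1 .
$$

For each $x$ they have a unique binary solution, and it satisfies $z_{ab}=x_ax_b$.

Let $\mathcal X$ be the whole cube in these $n=O(L^2)$ variables. Let $q$ be $25L^2$ minus the sum of the squared residuals of the equations. Then $q$ is concave and nonnegative on $\mathcal X$, and the face $\eta=5L$ of $\mathcal H$ projects onto the correlation polytope on $L$ variables.

Every semidefinite formulation of that polytope has size $2^{\Omega(L^{2/13})}$ [18]. Since SOC constraints are semidefinite constraints of the same order, Theorem 1 fails when $n$ is part of the input, even for $r=1$. ∎

## 3 Applications to Convex Quadratically Constrained Programming

Consider a rational constraint

$$
\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}
\begin{pmatrix}W_{xx}&W_{xy}\\W_{xy}^\top&W_{yy}\end{pmatrix}
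\begin{pmatrix}x\\y\end{pmatrix}
+a_x\cdot x+a_y\cdot y\le b,\qquad W\succeq0,\quad W_{yy}\succ0. \tag{14}
$$

For given $x$, the left side is minimized at $y^\circ(x)=-W_{yy}^{-1}(W_{xy}^\top x+a_y/2)$. Let $q(x)$ be $b$ minus this minimum. It is a concave quadratic, because the Schur complement of $W_{yy}$ in $W$ is positive semidefinite.

Choose a rational, possibly rectangular, matrix $B$ with $B^\top B=W_{yy}$. Then (14) becomes $\|B(y-y^\circ(x))\|_2\le\sqrt{q(x)}$, and Assumption 2 holds automatically. Assumption 1 says that every $x\in\mathcal X$ admits a feasible $y$. In two-stage models this is known as relatively complete recourse.

**Proposition 2.** *Fix $n$. Consider a nonempty set defined by $x\in P\cap\mathbb Z^n$ and any number of constraints (14), each with its own block of continuous variables. Let $P'$ be the convex hull of its projection onto $x$.*

*Given an inequality description of $P'$, an SOC formulation of the convex hull of the set can be computed in polynomial time. No such description is needed if every $x\in P\cap\mathbb Z^n$ is feasible, or if $n=1$.*

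*Proof.* Each $q_i$ is concave, so it is nonnegative on $P'$. The feasible values of $x$ are therefore exactly the points of $P'\cap\mathbb Z^n$, and Theorem 1 applies to $P'$. If every $x\in P\cap\mathbb Z^n$ is feasible, Theorem 1 applies to $P$ directly. If $n=1$, then $P'$ is an interval. Its endpoints are found by binary search on the intervals where each $q_i$ is monotone. ∎

Thus, in fixed dimension, the mixed-integer hull costs only polynomially more than an inequality description of its projection onto the integer variables.

The relaxation $\mathcal R(\mathcal Z)$ of [10] also has a formulation of polynomial size in this setting. Apply Corollary 1 to $p_1=-q$, and add the constraint $\|Ax+By+e\|_2^2\le-t_1$.

## 4 Conclusions

For a fixed number of integer variables, the concave envelope of the square root of a concave quadratic over the integer points of a polytope has an exact SOC formulation of polynomial size. Hence so do the associated mixed-integer hulls, although they may have exponentially many faces.

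The result is structural. The modulus $k=2^{O(n^2)}r$ is too large for direct use, and we make no computational claim. The proof also needs concavity of the $q_i$, and separate blocks of otherwise unconstrained continuous variables.

We leave open whether concavity can be weakened. We also leave open whether the dependence on the description of $P'$ can be removed for $n\ge2$, which would in particular require a small formulation of the integer hull of a disc.

## A Omitted Proofs

*Proof of Lemma 1.* Let $c_l:=(2^l-1)/2$ and $\Gamma^{(0)}:=\{(0,a,\alpha):\alpha\ge a^2\}$. For $l\ge1$, put $h:=c_l-c_{l-1}=2^{l-2}$. Let $\Gamma^{(l)}$ consist of the points $(s,a,\alpha)$ for which there are $s^\pm,a^\pm$ with

$$
s=s^+-s^-,\qquad a=a^+-a^-,\qquad 2a^\pm\ge s^\pm\ge0,\qquad s^++s^-\ge\tfrac12,
$$

$$
(s',a',\alpha'):=\big(s^++s^--h,\ \ a^++a^--h,\ \ \alpha-2h(a^++a^-)+h^2\big)\in\Gamma^{(l-1)}.
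$$

We prove two statements by induction on $l$. Both are clear for $l=0$.

(i) *$\Gamma^{(l)}$ contains $(s,a,a^2)$ if $s\in\{-c_l,-c_l+1,\dots,c_l\}$ and $|a-s|\le\frac14$.*

For $l\ge1$ we have $|s|\ge\frac12$, so $a$ has the sign of $s$ and $2|a|\ge|s|$. Take $s^\pm$ and $a^\pm$ to be the positive and negative parts. Then $s'=|s|-h\in\{-c_{l-1},\dots,c_{l-1}\}$, $|a'-s'|=|a-s|$ and $\alpha'=a'^2$. The induction hypothesis applies.

(ii) *Every point of $\Gamma^{(l)}$ satisfies $\alpha-a^2\ge\langle s-c_l\rangle/8$.*

Put $m:=\min\{s^+,s^-\}$. Since $\max\{s^+,s^-\}\ge\frac14$,

$$
(\alpha-a^2)-(\alpha'-a'^2)=4a^+a^-\ge s^+s^-\ge m/4 .
$$

Since $2c_l\in\mathbb Z$ and $|s|-c_l=s'-c_{l-1}-2m$,

$$
\langle s-c_l\rangle=\langle|s|-c_l\rangle\le\langle s'-c_{l-1}\rangle+2m.
$$

These two inequalities complete the induction.

Finally, take the least $l$ with $2^{l-1}\ge N+1$, and define

$$
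\Gamma_N:=\{(s,a,\alpha):(s+\tfrac12,\ a+\tfrac12,\ \alpha+a+\tfrac14)\in\Gamma^{(l)}\}.
$$

The shift preserves $\alpha-a^2$, and $\frac12-c_l\in\mathbb Z$. Thus (i) and (ii) give (a) and (b). ∎

*Proof of Lemma 2.* We use a Korkine–Zolotarev type reduction (see [15]) in which the norm changes at each step. It is followed by an unbiased version of nearest-plane rounding [3].

For $w\in(0,\infty]$, put $F_w:=Q/w+G$ and $\|s\|_w^2:=s^\top F_w^{-1}s$. These norms are nondecreasing in $w$, and $\|s\|_{2w}^2\le2\|s\|_w^2$. For a subspace $U$ and $s\notin U$, duality gives

$$
\operatorname{dist}_w(s,U)^{-2}=\min\{F_w(b):b\in U^\perp,\ s\cdot b=1\}. \tag{15}
$$

**Choice of vectors and weights.** Let $T_j:=3d\,2^{d-j}$. For $j=1,\dots,d$, put

$$
U_j:=\operatorname{span}(s^1,\dots,s^{j-1}),\qquad\mu_j(w):=\min\{\operatorname{dist}_w(s,U_j):s\in\mathbb Z^d\setminus U_j\}.
$$

Choose $w_j$ by the first rule that applies:

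1. If $\mu_j(\infty)\le T_j$, let $w_j=\infty$.
2. If $Q$ vanishes on $U_j^\perp$, let $w_j=0$.
3. Otherwise, let $w_j$ be the largest number $2^t$, $t\in\mathbb Z$, with $\mu_j(2^t)\le T_j$.

In the third case, some column of $Q$ lies outside $U_j$. An integral multiple $s=Qz$ of this column satisfies $\|s\|_w^2\le wQ(z)$. Hence

$$
\frac{\mu_j(\infty)^2}{1+\operatorname{tr}(G^{-1}Q)/w}\le\mu_j(w)^2\le wQ(z), \tag{16}
$$

and $w_j$ is well defined.

Let $\bar w_j:=w_j$ if $w_j>0$, and $\bar w_j:=\infty$ if $w_j=0$. Choose $s^j$ to attain $\mu_j(\bar w_j)$. Its image in $\mathbb Z^d/(\mathbb Z^d\cap U_j)$ is a shortest nonzero vector, hence primitive. It follows that $s^1,\dots,s^d$ is a basis of $\mathbb Z^d$.

**The weights are nonincreasing.** Suppose that $j<d$ and $w_j<\infty$, and put $w:=2\bar w_j$. Then $\mu_j(w)>T_j$ and $\operatorname{dist}_w(s^j,U_j)^2\le2\mu_j(w)^2$.

Given $s\in\mathbb Z^d\setminus U_{j+1}$, subtract the integer multiple of $s^j$ that minimizes the distance to $U_j$. Pythagoras' theorem in $\mathbb R^d/U_j$ gives

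$$
\mu_j(w)^2\le\operatorname{dist}_w(s,U_{j+1})^2+\tfrac14\operatorname{dist}_w(s^j,U_j)^2.
$$

Thus $\mu_{j+1}(w)^2\ge\mu_j(w)^2/2>T_{j+1}^2$, so rule 1 does not apply at step $j+1$. If $w_j>0$, then $w_{j+1}$ is zero or a power of two below $2w_j$. If $w_j=0$, then rule 2 applies again. In both cases $w_{j+1}\le w_j$.

**Proof of (a).** For each $j$ with $w_j>0$, in increasing order, write the point of $U_j$ nearest to $s^j$ in $\|\cdot\|_{w_j}$ as a combination of $s^1,\dots,s^{j-1}$. Round its coefficients to nearest integers, and subtract the result from $s^j$. This changes neither the subspaces nor the distances above, and it preserves the basis property. Since $w_j\le w_i$ for $i<j$, we now have

$$
\|s^j\|_{w_j}\le T_j+\tfrac12\sum_{i<j}\|s^i\|_{w_i}.
$$

By induction, $\|s^j\|_{w_j}\le2^{j-1}T_1\le\beta:=3n4^n$. Set $\kappa:=2(1+2\beta)^n\ge\beta$.

**Proof of (b).** For $w_j<\infty$, let $b^j$ attain the minimum in (15) for $s^j$, $U_j$ and $\bar w_j$. Since $\mu_j(2\bar w_j)>T_j$,

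$$
F_{\bar w_j}(b^j)=\mu_j(\bar w_j)^{-2}\le2/T_j^2\le1/(4d^2).
$$

Hence $G(b^j)\le1/(4d^2)$ and $Q(b^j)\le w_j$. For $w_j=0$, the latter holds by rule 2. In the rest of this part, indices range over the finite weights, which come last.

Start at $v$ and process these indices in increasing order. At step $j$, add $\varepsilon_jb^j$ to the current point. The random number $\varepsilon_j$ has conditional mean zero, and it moves the value of the form $s^j$ to its floor or its ceiling.

Since $b^j\in U_j^\perp$, this step preserves the values of $s^1,\dots,s^{j-1}$. The final point $\xi$ therefore has $s^j\cdot\xi\in\mathbb Z$ for all $d$ basis vectors, so $\xi\in\mathbb Z^d$. Clearly $\mathbb E\xi=v$. Since $|\varepsilon_j|\le1$, the triangle inequality gives $G(\xi-v)\le1/4$.

Put $z_j:=w_j\,\mathbb E|\varepsilon_j|$. The $\varepsilon_j$ are uncorrelated, so

$$
\mathbb E\,Q(\xi-v)=\sum_jQ(b^j)\,\mathbb E\varepsilon_j^2\le\sum_jz_j .
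$$

Unbiased rounding of a number $t$ moves it by at most $2\langle t\rangle$ in expectation. Hence

$$
\mathbb E|\varepsilon_j|\le2\langle s^j\cdot v\rangle+2\sum_{i<j}|s^j\cdot b^i|\,\mathbb E|\varepsilon_i|.
$$

If $0<w_j\le w_i<\infty$, then $F_{w_j}\preceq(w_i/w_j)F_{w_i}$. Thus $|s^j\cdot b^i|\le\beta\sqrt{w_i/w_j}\le\beta w_i/w_j$, and

$$
z_j\le2w_j\langle s^j\cdot v\rangle+2\beta\sum_{i<j}z_i .
$$

This is also true when $w_j=0$. Summing the recurrence gives $\sum_jz_j\le\kappa\sum_jw_j\langle s^j\cdot v\rangle$.

**Running time.** Computing $\mu_j(w)^2$ and a minimizer is a shortest vector problem, to which (F2) applies. Under rule 3, $\mu_j(\infty)^2-T_j^2$ is a positive rational of polynomial encoding length. So (16) confines the exponent $t$ to a polynomial range. There are at most $n$ steps, so all encoding lengths remain polynomial. ∎

*Proof of Lemma 3.* We use standard localizing moment constraints. Add a variable $m_3$, set $m_0=1$, and let $\Lambda$ be the linear functional with $\Lambda(t^j)=m_j$ for $0\le j\le4$. Define $\mathcal M$ by $m_1\ge0$ and

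$$
\begin{pmatrix}\Lambda(\omega)&\Lambda(t\omega)\\ \Lambda(t\omega)&\Lambda(t^2\omega)\end{pmatrix}\succeq0
\qquad\text{for }\omega\in\{1,\ 2-t,\ 4-t^2\}.
$$

Evaluation at any point of $[0,2]$ satisfies these constraints.

For an arbitrary solution, $\Lambda(2-t)\ge0$ shows that $m_1\in[0,2]$. Moreover, $\Lambda\big(\omega\,(t-m_1)^2\big)\ge0$ for each of the three weights $\omega$. Multiply the identity

$$
16-(t+m_1)^2=(4-t^2)+2m_1(2-t)+(2-m_1)(6+m_1)
$$

by $(t-m_1)^2$ and apply $\Lambda$. This gives

$$
16(m_2-m_1^2)\ge\Lambda\big((t^2-m_1^2)^2\big)=m_4-m_2^2+(m_2-m_1^2)^2\ge m_4-m_2^2. \qquad ∎
$$
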